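# Generator EDMD on bounded sampling windows: Hidden boundary conditions and spectral limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generator extended dynamic mode decomposition (gEDMD) estimates the spectrum of a diffusion from data. Often the data fill only a bounded window and the dictionary obeys no boundary condition. Every complex number is then an eigenvalue of the generator on the window, so existing convergence theorems cannot say which spectrum is computed. We identify the limit for polynomial dictionaries: the method imposes boundary conditions of its own, at complex singularities. In any dimension, for a class of arbitrarily weak multiplicative noises and every entire drift, the eigenvalues converge superexponentially to the spectrum of the generator on entire functions. All but a bounded number of them are unstable, and we find their limiting distribution. In one dimension, the two singularities nearest to the window determine the limit. For scalar Langevin dynamics with a polynomial potential, we give a necessary and sufficient condition, valid for every data set, for convergence to the true spectrum. On a standard double-well benchmark, the eigenvalues of the metastable coordinate converge to a set that contains no negative number.

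## 1 Introduction

The eigenvalues of the Koopman generator $\mathcal L$ of a diffusion give its relaxation rates, and those closest to zero describe metastable transitions. *Generator extended dynamic mode decomposition* (gEDMD) [2] approximates them by a least-squares projection of $\mathcal L$ onto a dictionary. In a typical experiment, the points are drawn from a box and the dictionary consists of monomials. Nothing is imposed at the boundary, although the process leaves the box.

Llamazares-Elias, Llamazares-Elias, Latz and Klus [1] prove convergence of the projected operators in the joint limit of data and dictionary, with explicit sample sizes. Following Korda and Mezić [3], they also study non-zero weak limits of eigenfunctions and identify them as eigenfunctions of $\mathcal L$. This leaves open *which* eigenvalues occur as limits. For an elliptic diffusion on a bounded window, $\mathcal Lu=\lambda u$ has non-zero solutions for every $\lambda\in\mathbb C$. Knowing that a limit is an eigenpair therefore does not locate it, and neither does a small residual [4].

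We answer this question for polynomial dictionaries. The contributions are the following.

1. **Identification of the limit:** The eigenvalues converge to the spectrum of $\mathcal L$ on a space of holomorphic functions on which $\mathcal L$ has Fredholm index zero (Theorem 3.3).

2. **Multiplicative noise in any dimension:** For a class of affine noises, the limit is the spectrum on entire functions, whatever the window and the sampling density. Only boundedly many eigenvalues lie in the left half-plane, and the spectral abscissa grows like the square of the degree (Theorem 4.1). For a family of ergodic cubic systems, no stable eigenvalue is recovered (Corollary 4.2).

3. **The nearest singularities:** In one dimension, the hidden boundary conditions are holomorphy at the two singular points nearest to the window (Theorem 5.1).

4. **Additive noise and arbitrary data:** For polynomial potentials of any even degree $n\ge4$, we obtain the asymptotics of the characteristic polynomial and a necessary and sufficient condition for spectral consistency (Theorems 6.1 and 6.2). Additional data can destroy consistency (Corollary 6.3).

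Several earlier ideas are close to ours. With a polynomial dictionary, gEDMD is a Lanczos tau method [7] without boundary conditions. Its analogue for Taylor series, the Hill determinant method, is known to produce wrong eigenvalues for some anharmonic oscillators [8, 9]. Griffiths [10] and Renardy [11] showed that one-dimensional finite elements without an outflow condition impose an effective one. The selection of singularities by their distance parallels the theory of banded Toeplitz matrices [12, 13], and the index count is Malgrange's [14]. Spaces of holomorphic functions were used for EDMD of expanding maps in [5, 6], where the limit is the physically relevant spectrum.

Section 2 fixes the setting. Sections 3 to 6 establish Contributions 1 to 4 in this order. Section 7 treats the benchmark of [1, 2], and Section 8 states what remains open.

## 2 A framework for sampling on a window

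### 2.1 Notation

The *window* $K\subset\mathbb R^d$ is compact and convex, with non-empty interior. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(K,\mathrm dx)$. The space of complex polynomials of total degree less than $N$ is $\mathcal F_N$. Let $\mathcal O_k=\mathcal F_{k+1}\ominus\mathcal F_k$, and let $\mathcal P_k$ be the orthogonal projection onto $\mathcal O_k$. Constants $C$ do not depend on $N$.

Every point of $K$ lies in a parallelepiped inside $K$ whose volume is bounded below. Expanding in Legendre polynomials on it gives
$$\sup_K|p|\le Ck^d\|p\|,\qquad p\in\mathcal F_k. \tag{1}$$

### 2.2 Mathematical framework

The diffusion $\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t$ has generator
$$\mathcal L=\tfrac12\Sigma:\nabla^2+b\cdot\nabla,\qquad \Sigma=\sigma\sigma^\top .$$
As a Markov generator, on the whole space or with absorbing or reflecting boundaries, $\mathcal L$ has its spectrum in $\{\operatorname{Re}\lambda\le0\}$.

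Let $\nu_N$ be the empirical measure of $M=M_N$ points of $K$, and suppose that no non-zero element of $\mathcal F_N$ vanishes at all of them. Let $\widehat\Pi_N$ be the orthogonal projection onto $\mathcal F_N$ in $L^2(\nu_N)$. The gEDMD matrix of [1, 2], for any basis of $\mathcal F_N$, represents
$$\widehat{\mathcal A}_N=\widehat\Pi_N\mathcal L|_{\mathcal F_N}.$$
We also allow $\nu_N$ to be any other probability measure on $K$ with the same non-vanishing property. This includes the infinite-data limit.

**Definition 2.1.** Let $\Lambda\subset\mathbb C$ be closed and discrete, with finite multiplicities. The spectra of $\widehat{\mathcal A}_N$ *converge to* $\Lambda$ if the following holds for every bounded open $U$ with $\partial U\cap\Lambda=\emptyset$. For large $N$, the set $U$ contains as many eigenvalues of $\widehat{\mathcal A}_N$ as points of $\Lambda$, counted with multiplicity.

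**Assumption 1.** For all large $N$ and all $p\in\mathcal F_{2N}$, we have $C^{-1}\|p\|\le\|p\|_{L^2(\nu_N)}\le C\|p\|$.

This holds almost surely for $M\ge C_0N^{2d}\log N$ independent samples from a density that is bounded above and below on $K$ (Lemma A.1). The empirical matrices need not be close to their expectations in any stronger sense.

## 3 Identification of the spectral limit

Translate $K$ so that it contains a ball of radius $r_0$ about the origin. For $\rho>1$ and $s\in\{0,1,2\}$, let $\mathcal H^s_\rho$ be the Hilbert space with norm
$$\|f\|_{s,\rho}^2=\sum_{k\ge0}(1+k)^{2s}\rho^{2k}\|\mathcal P_kf\|^2 .$$
Its elements are continuous on $K$ by (1).

The functions that belong to $\mathcal H^s_\rho$ for every $\rho$ are exactly the restrictions of entire functions. One inclusion follows from Taylor approximation. The other follows from the bound $|p(z)|\le(C(1+|z|))^{k}\|p\|$ for $p\in\mathcal F_k$ and $z\in\mathbb C^d$.

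By Young's inequality,
$$\|\mathcal P_k\mathcal X\mathcal P_l\|\le c_{k-l}(1+l)^s\ \text{ for all }k,l\quad\Longrightarrow\quad\|\mathcal X\|_{\mathcal H^s_\rho\to\mathcal H^0_\rho}\le\sum_{j\in\mathbb Z}c_j\rho^j. \tag{2}$$

We call $g$ *$\rho$-admissible* if $\inf_{p\in\mathcal F_k}\sup_K|g-p|\le C\rho_1^{-k}$ for some $\rho_1>\rho$ and all $k$. Since $\mathcal P_kp\mathcal P_l=0$ for $p\in\mathcal F_{|k-l|}$, multiplication by such a function is bounded on $\mathcal H^0_\rho$ by (2). Entire functions are $\rho$-admissible for every $\rho$.

Markov's inequality bounds derivatives of polynomials by the square of the degree. We need the first power, and a Rellich identity provides it.

**Lemma 3.1 (Derivatives of orthogonal polynomials).** *We have $\mathcal P_k\partial_i\mathcal P_l=0$ for $k\ge l$, and $\|\mathcal P_k\partial_i\mathcal P_l\|\le C(1+l)$ for $k<l$. In particular, $\partial_i\colon\mathcal H^{s+1}_\rho\to\mathcal H^s_\rho$ is bounded for $s=0,1$.*

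*Proof.* Let $p\in\mathcal O_l$, and let $\mathbf n$ be the outer normal of $K$. The polynomial $x\cdot\nabla p-lp$ has degree less than $l$, so it is orthogonal to $p$. Convexity gives $x\cdot\mathbf n\ge r_0$. By the divergence theorem,
$$r_0\int_{\partial K}|p|^2\le\int_{\partial K}|p|^2\,x\cdot\mathbf n=(2l+d)\|p\|^2 .$$
For $\tilde p\in\mathcal O_k$ with $k<l$, we have $\partial_i\tilde p\perp p$. Hence
$$|\langle\partial_ip,\tilde p\rangle|=\Big|\int_{\partial K}p\,\overline{\tilde p}\,\mathbf n_i\Big|\le r_0^{-1}(2l+d)\|p\|\,\|\tilde p\|.$$
The blocks with $k\ge l$ vanish because $\partial_i$ lowers the degree. Boundedness follows as in (2), since $1+k\le 1+l$ on the non-zero blocks. ∎

Let $h>0$ be continuous on $K$, and let $\widehat\Pi^h_N$ be the orthogonal projection onto $\mathcal F_N$ in $L^2(h^{-1}\nu_N)$. Write $f^{\ge N}=\sum_{k\ge N}\mathcal P_kf$.

**Lemma 3.2 (Stability of the empirical projection).** *Under Assumption 1,*
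$$\|f-\widehat\Pi^h_Nf\|_{0,\rho}\le C\|f^{\ge N}\|_{0,\rho}.$$

*Proof.* Put $\varphi=f^{\ge N}$, so that $f-\widehat\Pi_N^hf=\varphi-\widehat\Pi_N^h\varphi$. Apply Assumption 1 to the part of $\varphi$ of degree less than $2N$, and (1) to the rest. This gives
$$\|\varphi\|_{L^2(\nu_N)}\le C\|\varphi\|+C\sum_{k\ge2N}k^d\|\mathcal P_k\varphi\|\le C\rho^{-N}\|\varphi\|_{0,\rho}.$$
Using Assumption 1 again,
$$\|\widehat\Pi_N^h\varphi\|_{0,\rho}\le\rho^N\|\widehat\Pi_N^h\varphi\|\le C\rho^N\|\varphi\|_{L^2(\nu_N)}\le C\|\varphi\|_{0,\rho}.\qquad∎$$

We use the operator Rouché theorem of Gohberg and Sigal [15] in the following form. Suppose that holomorphic families of Fredholm operators converge in norm, uniformly on a closed disc, and that the limit is invertible on the boundary. Then the total multiplicity of the points of non-invertibility in the disc is eventually that of the limit. For a family $\mathcal L-\lambda$, this multiplicity is the dimension of the generalised eigenspace.

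**Theorem 3.3 (Identification of the limit).** *Let Assumption 1 hold, let $\rho>1$, and suppose that $h\mathcal L=\mathcal Q+g\cdot\nabla$, where:*

*(a) $\mathcal Q=\sum_{i,j}Q_{ij}\partial_i\partial_j$ has polynomial coefficients of degree at most two, and $\mathcal Q\colon\mathcal H^2_\rho\to\mathcal H^0_\rho$ is Fredholm of index zero;*

*(b) $h$ and the components of $g$ are $\rho$-admissible, and $h>0$ on $K$;*

*(c) the set $\Lambda_\rho$ of $\lambda$ for which $\mathcal Lu=\lambda u$ has a non-zero solution in $\mathcal H_\rho^2$ is not all of $\mathbb C$.*

*Then $\Lambda_\rho$ is discrete, and the spectra of $\widehat{\mathcal A}_N$ converge to it, with the multiplicities of the family $h(\mathcal L-\lambda)$.*

*Suppose further that $h$ and $g$ are $\rho'$-admissible for some $\rho'>\rho$, and that $\lambda\in\Lambda_\rho$ has multiplicity $m$ and an eigenfunction in $\mathcal H^2_{\rho'}$. Then*
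$$\operatorname{dist}(\lambda,\operatorname{spec}\widehat{\mathcal A}_N)\le C(\rho/\rho')^{N/m}.$$

*Proof.* Define operators from $\mathcal H^2_\rho$ to $\mathcal H^0_\rho$ by
$$\mathcal G(\lambda)=g\cdot\nabla-\lambda h,\qquad\mathcal T(\lambda)=\mathcal Q+\mathcal G(\lambda),\qquad\mathcal T_N(\lambda)=\mathcal Q+\widehat\Pi_N^h\mathcal G(\lambda).$$
The operator $\mathcal G(\lambda)$ is bounded on $\mathcal H^1_\rho$, hence compact on $\mathcal H^2_\rho$. Thus $\mathcal T(\lambda)$ is Fredholm of index zero. By (c) and the analytic Fredholm theorem, it is invertible exactly off the discrete set $\Lambda_\rho$. Lemma 3.2 and compactness give $\|\mathcal T_N(\lambda)-\mathcal T(\lambda)\|\to0$, locally uniformly in $\lambda$. By the Rouché theorem, it remains to relate $\mathcal T_N$ to $\widehat{\mathcal A}_N$.

Since $\mathcal Q\mathcal F_N\subset\mathcal F_N$, the operator $\mathcal T_N(\lambda)$ is block triangular with respect to $\mathcal F_N$. On the quotients by $\mathcal F_N$, it induces the same map as $\mathcal Q$. This map is independent of $\lambda$ and has index zero. It is onto for large $N$, because the range of $\mathcal Q$ is closed with finite codimension and the polynomials are dense. Hence it is invertible.

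For $u,v\in\mathcal F_N$, we have $\mathcal T_N(\lambda)u=\widehat\Pi_N^h\,h(\mathcal L-\lambda)u$, and so
$$\langle\mathcal T_N(\lambda)u,v\rangle_{L^2(h^{-1}\nu_N)}=\langle(\widehat{\mathcal A}_N-\lambda)u,v\rangle_{L^2(\nu_N)}.$$
The block on $\mathcal F_N$ is therefore $\widehat{\mathcal A}_N-\lambda$, multiplied by an invertible operator that does not depend on $\lambda$. This proves convergence with multiplicities.

For the rate, let $u\in\mathcal H^2_{\rho'}$ be the eigenfunction. Lemma 3.2 gives $\|\mathcal T_N(\lambda)u\|_{0,\rho}\le C(\rho/\rho')^N$. Let $\lambda_{N,1},\dots,\lambda_{N,m}$ be the eigenvalues that tend to $\lambda$. The function $\prod_i(z-\lambda_{N,i})\,\mathcal T_N(z)^{-1}$ is holomorphic in a fixed small disc about $\lambda$, and uniformly bounded on its boundary. The maximum principle bounds it at $z=\lambda$. Applying it to $\mathcal T_N(\lambda)u$ gives $\prod_i|\lambda-\lambda_{N,i}|\le C(\rho/\rho')^N$. ∎

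**Observation 1.** Let $(\lambda_N,u_N)$ be eigenpairs of $\widehat{\mathcal A}_N$ with $\lambda_N\to\lambda$ and $\|u_N\|_{2,\rho}=1$. Then $\mathcal T(\lambda)u_N\to0$. Since $\mathcal T(\lambda)$ is Fredholm, every subsequence of $(u_N)$ has a further subsequence that converges in norm to a non-zero solution of $\mathcal Lu=\lambda u$. In particular, the relative residuals on $K$ tend to zero. The wrong limits found below thus have non-zero limiting eigenfunctions, as required in [1, 3], and they pass residual tests.

## 4 Multiplicative noise in any dimension

We now consider diffusion matrices that grow quadratically.

**Assumption 2.** The drift $b$ is entire, and $\Sigma_{ij}(x)-\Gamma_{ij}x_ix_j$ is affine for a real symmetric matrix $\Gamma$. Moreover, one of the following holds.

(a) $\Gamma_{ij}=\gamma^2>0$ for all $i,j$, and $K$ is arbitrary.

(b) $\alpha^\top\Gamma\alpha>0$ for all non-zero $\alpha\in[0,\infty)^d$, and $K$ is a box with sides parallel to the axes.

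The assumption is invariant under translations. Case (a) covers additive noise together with a term $\gamma X_t\,\mathrm dW^0_t$, where $W^0$ is a scalar Brownian motion and $\gamma\neq0$ is arbitrarily small. Case (b) also covers independent terms $\gamma_iX^i_t\,\mathrm dW^i_t$ in the coordinates.

Put $q(\alpha)=\frac12\alpha^\top\Gamma\alpha$ and $\mathbb S=\{\alpha\in[0,\infty)^d:\sum_i\alpha_i\le1\}$. Let $\Lambda$ be the set of $\lambda$ for which $\mathcal Lu=\lambda u$ has a non-zero entire solution. We count each point with the dimension of its generalised eigenspace in the entire functions.

**Theorem 4.1 (Spectral limit under multiplicative noise).** *Let Assumptions 1 and 2 hold.*

*(a) The spectra of $\widehat{\mathcal A}_N$ converge to $\Lambda$. Each point of $\Lambda$ is approximated faster than any exponential in $N$.*

*(b) The set $\Lambda$ is discrete and infinite. For every $\varepsilon>0$, all but finitely many of its points satisfy $|\arg\lambda|<\varepsilon$.*

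*(c) For every $t\in\mathbb R$, the number of eigenvalues of $\widehat{\mathcal A}_N$ with $\operatorname{Re}\lambda\le t$ is bounded in $N$.*

*(d) The empirical eigenvalue distribution of $N^{-2}\widehat{\mathcal A}_N$ converges weakly to the law of $q(U)$, where $U$ is uniform on $\mathbb S$. Moreover,*
$$N^{-2}\max\operatorname{Re}\operatorname{spec}\widehat{\mathcal A}_N\to\max_{\mathbb S}q>0.$$

*Proof.* **Step 1: decomposition.** Take $h=1$, $g=b$ and $\mathcal Q=\frac12\Sigma:\nabla^2$. Multiplication by $\Sigma_{ij}$ is bounded on $L^2(K)$ and connects $\mathcal O_k$ only to $\mathcal O_{k'}$ with $|k-k'|\le2$. Lemma 3.1, applied twice, therefore gives
$$\|\mathcal P_k\mathcal Q\mathcal P_l\|\le C(l-k+2)(1+l)^2\qquad(k\le l),$$
and the blocks with $k>l$ vanish. Let $\mathcal S$ be the sum of the blocks with $k<l$. By (2),
$$\|\mathcal S\|_{\mathcal H^2_\rho\to\mathcal H^0_\rho}\le C/\rho\qquad(\rho\ge2), \tag{3}$$
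with $C$ independent of $\rho$.

The diagonal block $\mathcal P_k\mathcal Q\mathcal P_k$ is determined by its action on leading terms, which is
$$x^\alpha\mapsto\Big(q(\alpha)-\tfrac12\sum_i\Gamma_{ii}\alpha_i\Big)x^\alpha .$$
Under Assumption 2(a), this block is a multiple of the identity. Under Assumption 2(b), it is diagonal in the orthogonal basis of tensor Legendre polynomials.

In both cases there is a block diagonal operator $\mathcal D$, self-adjoint in every $\mathcal H^0_\rho$, with eigenvalues $q(\alpha)$, $|\alpha|=k$, on $\mathcal O_k$, such that
$$\mathcal L=\mathcal D+\mathcal S+\mathcal B,\qquad\widehat{\mathcal A}_N=(\mathcal D+\mathcal S+\mathcal B_N)|_{\mathcal F_N}. \tag{4}$$
Here $\mathcal B$ and $\mathcal B_N$ consist of the first-order diagonal term plus $b\cdot\nabla$ and $\widehat\Pi_Nb\cdot\nabla$, respectively. By Lemmas 3.1 and 3.2, their norms from $\mathcal H^1_\rho$ to $\mathcal H^0_\rho$ are at most $C_\rho$. The operators $\mathcal D$, $\mathcal S$ and $\mathcal B_N$ preserve $\mathcal F_N$.

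**Step 2: resolvent bounds.** Fix $\varepsilon\in(0,\pi/2)$. We have $q(\alpha)\ge c|\alpha|^2$ with $c>0$. For $|\arg\lambda|\ge\varepsilon$, we also have $|q(\alpha)-\lambda|\ge\sin(\varepsilon/2)\,(q(\alpha)+|\lambda|)$. Hence, if moreover $|\lambda|\ge1$,
$$\|(\mathcal D-\lambda)^{-1}\|_{\mathcal H^0_\rho\to\mathcal H^s_\rho}\le C\varepsilon^{-1}|\lambda|^{s/2-1},\qquad s=0,1,2,$$
uniformly in $\rho$.

By (3), we have $\|\mathcal S(\mathcal D-\lambda)^{-1}\|\le\frac14$ whenever $\rho\ge\rho_\varepsilon$. For such $\rho$ and large $|\lambda|$, the same bound holds with $\mathcal B$ or $\mathcal B_N$ in place of $\mathcal S$. Neumann series now show that $\mathcal Q-\lambda$, $\mathcal L-\lambda$ and $\widehat{\mathcal A}_N-\lambda$ are invertible on
$$\{|\arg\lambda|\ge\varepsilon,\ |\lambda|\ge r_{\varepsilon,\rho}\}, \tag{5}$$
where $r_{\varepsilon,\rho}$ does not depend on $N$. On this set, $\|(\mathcal L-\lambda)^{-1}\|=O(|\lambda|^{-1})$ in $\mathcal H^0_\rho$.

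**Step 3: convergence.** By Step 2, the hypotheses of Theorem 3.3 hold for all large $\rho$. The limit of the spectra cannot depend on $\rho$. The generalised eigenspaces of $\mathcal L$ in $\mathcal H^2_\rho$ decrease with $\rho$ and have the same finite dimension, so they coincide. They therefore consist of entire functions, and $\Lambda_\rho=\Lambda$ with multiplicities. Since $\rho'$ in Theorem 3.3 is now arbitrary, (a) follows.

The sector statement in (b) follows from (5). Also by (5), the eigenvalues with $\operatorname{Re}\lambda\le t$ lie in a fixed compact set. Together with (a), this gives (c).

**Step 4: $\Lambda$ is infinite.** We use the following completeness theorem [16, Corollary XI.9.31]. Let a densely defined operator have its resolvent in the Schatten class of order $p$. Suppose that the resolvent is $O(|\lambda|^{-1})$ along finitely many rays that cut the plane into angles smaller than $\pi/p$. Then the generalised eigenvectors span a dense subspace.

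The embedding $\mathcal H^2_\rho\subset\mathcal H^0_\rho$ lies in the Schatten class of order $p=d$. Step 2 with $2\varepsilon<\pi/d$ supplies the rays. Since $\mathcal H^0_\rho$ has infinite dimension and all multiplicities are finite, $\Lambda$ is infinite.

**Step 5: the distribution.** Equip $\mathcal F_N$ with the norm of $\mathcal H^0_\rho$. By (3) and (4),
$$\|N^{-2}\widehat{\mathcal A}_N-N^{-2}\mathcal D\|\le C/\rho+C_\rho/N .$$
The operator $N^{-2}\mathcal D|_{\mathcal F_N}$ is self-adjoint, with eigenvalues $q(\alpha/N)$ for $|\alpha|<N$. Let $N\to\infty$ and then $\rho\to\infty$. We find that all eigenvalues of $N^{-2}\widehat{\mathcal A}_N$ lie within $o(1)$ of $[0,\max_{\mathbb S}q]$. We also find that the normalised trace of its $j$-th power tends to $\mathbb E\,q(U)^j$ for every $j$. A measure on a compact real interval is determined by its moments, which proves (d). ∎

Part (c) allows a bounded number of stable eigenvalues. For an odd drift, the substitution $x=iy$ can exclude them all, because it turns $\mathcal L$ into the negative of another diffusion generator.

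**Corollary 4.2 (No stable limit).** *Let Assumption 1 hold, let $\Sigma=I+\gamma^2xx^\top$ with $\gamma>0$, and let $b$ be real, odd and entire. Put $\tilde b(y)=-i\,b(iy)$, and suppose that*
$$y\cdot\tilde b(y)\ge\frac{d-1}2\qquad\text{for } y\in\mathbb R^d,\ |y|=1/\gamma.$$
*Then $\Lambda\subset\{\operatorname{Re}\lambda\ge0\}$. Thus no point of the open left half-plane is a limit of gEDMD eigenvalues.*

*Proof.* Let $u\neq0$ be entire with $\mathcal Lu=\lambda u$, and put $\tilde u(y)=u(iy)$. Then $\widetilde{\mathcal L}\tilde u=-\lambda\tilde u$, where
$$\widetilde{\mathcal L}=\tfrac12(I-\gamma^2yy^\top):\nabla^2-\tilde b\cdot\nabla .$$
This operator is real, and its diffusion matrix is positive semidefinite on the ball $|y|\le1/\gamma$. Hence $\varphi=|\tilde u|^2$ satisfies $\widetilde{\mathcal L}\varphi\ge-2\operatorname{Re}(\lambda)\varphi$ there.

Let $y_0$ maximise $\varphi$ on the closed ball, so that $\varphi(y_0)>0$. If $y_0$ is an interior point, then $\widetilde{\mathcal L}\varphi(y_0)\le0$. Otherwise the tangential gradient vanishes at $y_0$, and with $\Delta_S$ the Laplacian of the sphere,
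$$\widetilde{\mathcal L}\varphi(y_0)=\tfrac12\Delta_S\varphi+\gamma\Big(\frac{d-1}2-y_0\cdot\tilde b(y_0)\Big)\partial_{\mathbf n}\varphi\le0 .$$
In both cases, $\operatorname{Re}\lambda\ge0$. ∎

**Example 4.3.** Let $A$ be any real matrix, and consider the ergodic system
$$\mathrm dX_t=(AX_t-X_t^3)\,\mathrm dt+\mathrm dW_t+\gamma X_t\,\mathrm dW_t^0,$$
where the cube is taken componentwise. This includes Allen–Cahn lattices. Here $\tilde b(y)=Ay+y^3$, so Corollary 4.2 applies as soon as $\gamma^{-4}/d-\|A\|\gamma^{-2}\ge(d-1)/2$. Thus, for every sufficiently small $\gamma>0$ and every convex window, gEDMD recovers none of the decaying modes. △

## 5 The nearest singularities in one dimension

In one dimension, the factor $h$ in Theorem 3.3 lets us treat general analytic coefficients. Normalise $K=[-1,1]$, and let $E_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. By Bernstein's theorem, the elements of $\mathcal H^0_\rho$ are holomorphic in $E_\rho$. Conversely, functions holomorphic near $\overline{E_\rho}$ are $\rho'$-admissible and belong to $\mathcal H^2_{\rho'}$ for some $\rho'>\rho$.

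**Theorem 5.1 (Two nearest singularities).** *Let Assumption 1 hold, and let*
$$\mathcal L=h^{-1}(a_0\partial^2+g\,\partial).$$
*Here $a_0$ is a polynomial of degree two with both zeros in $E_\rho$, the functions $g$ and $h$ are holomorphic near $\overline{E_\rho}$, and $h>0$ on $K$. Let $\Lambda$ be the set of $\lambda$ for which $\mathcal Lu=\lambda u$ has a non-zero solution holomorphic in $E_\rho$.*

*If $\Lambda\ne\mathbb C$, the spectra of $\widehat{\mathcal A}_N$ converge to $\Lambda$, and each point of $\Lambda$ is approximated at an exponential rate.*

In particular, the operator $a\partial^2+b\partial$ has this form if $a$ and $b$ are real on $K$ and holomorphic near $\overline{E_\rho}$, and $a$ has exactly two zeros in $E_\rho$ and none on its boundary.

*Proof.* The Legendre polynomials satisfy $(2k+1)P_k=P_{k+1}'-P_{k-1}'$, so integration is bounded from $\mathcal H^s_\rho$ to $\mathcal H^{s+1}_\rho$. Hence $\partial^2\colon\mathcal H^2_\rho\to\mathcal H^0_\rho$ is onto and has index $2$.

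Consider multiplication by $x-z$ in the orthonormal basis of $\mathcal H^0_\rho$ formed by multiples of the $P_k$. By the three-term recurrence, it is a compact perturbation of the Toeplitz operator with symbol
$$\tfrac12(\rho\zeta+\rho^{-1}\zeta^{-1})-z,\qquad|\zeta|=1.$$
For $z\in E_\rho$, the symbol winds once around zero, so the index is $-1$. Consequently, $a_0\partial^2$ has index zero.

The equation has no singular point on $\partial E_\rho$. A solution holomorphic in $E_\rho$ therefore extends to a larger ellipse, and lies in $\mathcal H^2_{\rho'}$ for some $\rho'>\rho$. Thus $\Lambda_\rho=\Lambda$, and Theorem 3.3 applies. ∎

The outcome depends on where the two singularities lie.

**Example 5.2 (Real singularities).** Suppose that the two zeros $z_-<z_+$ of $a$ are real, that $a>0$ between them, and that $b(z_-)>0>b(z_+)$. By Frobenius theory, holomorphy at $z_\pm$ is the zero-flux boundary condition. The limit is then the true spectrum of the diffusion on $[z_-,z_+]$. This covers Wright–Fisher diffusions with analytic selection terms, sampled on their state space. △

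**Example 5.3 (Gaussian mixture).** The generator $\partial^2+(\kappa\tanh\kappa x-x)\partial$ has invariant density proportional to $e^{-x^2/2}\cosh\kappa x$. Its nearest singularities are $\pm iy_0$, with $y_0=\pi/(2\kappa)$, and we take $a_0=h=x^2+y_0^2$. For $\tilde u(y)=u(iy)$, the eigenvalue equation becomes
$$-(w\tilde u')'=\lambda w\tilde u,\qquad w=e^{y^2/2}\cos\kappa y,\quad|y|<y_0 .$$
Integration by parts gives $\Lambda\subset[0,\infty)$. None of the negative eigenvalues of the generator is recovered. △

## 6 Additive noise and arbitrary data

With additive noise and a polynomial drift, there are no finite singularities. The hidden boundary conditions then lie at infinity, and the data decide in which directions.

In this section, $d=1$ and
$$\mathcal L=\partial^2-V'\partial,$$
where $V$ is a real polynomial of even degree $n\ge4$. We choose the origin at the mean of the complex roots of $V$, so that
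$$V(x)=c\big(x^n-\tfrac n2\,v\,x^{n-2}+\dots\big),\qquad c>0.$$
The real number $v$ is the mean of the squared roots. The window $K$ is any compact interval. *We do not use Assumption 1.* The measure $\nu_N$ only needs at least $N$ points in its support.

Let $\omega=e^{2\pi i/n}$. For $j=0,\dots,n-1$, Lemma B.1 provides a solution $w_j(x,\lambda)$ of $\mathcal Lw=\lambda w$ that tends to $1$ as $x\to\infty$ in the direction $\omega^j$. The Wronskians
$$\mathcal W_{jl}(\lambda)=e^{-V}(w_jw_l'-w_j'w_l)$$
are entire in $\lambda$ and independent of $x$. The *true spectrum* is that of the self-adjoint operator $\mathcal L$ in $L^2(\mathbb R,e^{-V}\mathrm dx)$. It consists of the zeros of $\mathcal W_{0,n/2}$, which are simple.

Let $p_N$ be the monic orthogonal polynomial of degree $N$ for $\nu_N$. Its zeros lie in $K$, and they are the data points when $M=N$. Put $R=(N/(nc))^{1/n}$. Uniformly in the data, and locally uniformly for $y$ near $(0,\infty)$,
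$$N^{-1}(V-\log p_N)(\omega^jRy)+\log(\omega^jR)\to y^n/n-\log y . \tag{6}$$
Hence, for large $N$, the function $V-\log p_N$ has a unique critical point $z_j=\omega^jR(1+o(1))$. Define
$$B_j=e^{V(z_j)}/p_N(z_j).$$

**Theorem 6.1 (Characteristic polynomial).** *For large $N$, there is a zero-free entire function $C_N$ such that*
$$\det(\widehat{\mathcal A}_N-\lambda)=C_N(\lambda)\sum_{j<l}\big(\omega^l-\omega^j+\varepsilon_{jl,N}(\lambda)\big)B_jB_l\,\mathcal W_{jl}(\lambda).$$
*The entire functions $\varepsilon_{jl,N}$ tend to zero as $N\to\infty$, locally uniformly in $\lambda$ and uniformly in the data.*

*Proof.* Let $p_k$, $k\ge N$, be the monic orthogonal polynomials of $\nu_N$. Once the degree reaches the size of the support, continue the sequence by $p_{k+1}=(x-x_*)p_k$ with a fixed $x_*\in K$. All these polynomials are $\nu_N$-orthogonal to $\mathcal F_N$ and have their zeros in $K$. By interlacing, $p_{k+1}/p_k=x+O(1)$ for large $|x|$, uniformly in $k$ and the data.

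**Step 1: a saddle-point integral.** We claim that, for fixed $k\ge0$,
$$\int_0^{\omega^j\infty}p_{N+k}\,w_j\,e^{-V}\,\mathrm dx=\sqrt{\frac{2\pi}{nN}}\;\frac{(\omega^jR)^{k+1}}{B_j}\,(1+o(1)). \tag{7}$$
Rotate the contour to the ray $x=z_jt$, $t>0$, and write $p_Ne^{-V}=B_j^{-1}e^{-N\chi_N(t)}$ on it. Then $\chi_N(1)=\chi_N'(1)=0$. By (6), $\chi_N(t)\to(t^n-1)/n-\log t$ in a complex neighbourhood of each compact subset of $(0,\infty)$.

Since the zeros of the polynomials lie in $K$, we have, uniformly for all $t>0$,
$$|p_{N+k}(z_jt)|\le|p_N(z_j)|\,e^{o(N)}(t+o(1))^{N+k},\qquad\operatorname{Re}V(z_jt)\ge N\big((1-o(1))\,t^n/n-o(1)\big).$$
Also, $w_j$ is bounded on the ray. The contribution from outside any neighbourhood of $t=1$ is therefore exponentially small relative to $B_j^{-1}$.

Near $t=1$, we have $w_j\to1$, $p_{N+k}/p_N=(z_jt)^k(1+o(1))$ and $\chi_N''(1)\to n$. Laplace's method gives (7).

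**Step 2: an exact identity.** Let $Z=\mathcal F_{N+n-2}\oplus\mathbb C^2$, which has dimension $N+n$. Define $\mathcal I_\lambda\colon\mathcal F_N\to Z$ and $\mathcal J_\lambda\colon Z\to\mathbb C^n$ by
$$\mathcal I_\lambda u=\big((\mathcal L-\lambda)u,\ u(0),\ u'(0)\big),$$
$$[\mathcal J_\lambda(f,\alpha,\beta)]_j=\int_0^{\omega^j\infty}fw_je^{-V}\mathrm dx+e^{-V(0)}\big(\beta w_j(0)-\alpha w_j'(0)\big).$$
Since $e^{-V}w_j(\mathcal L-\lambda)u=\big(e^{-V}(u'w_j-uw_j')\big)'$, we have $\mathcal J_\lambda\mathcal I_\lambda=0$.

Let $Z_0=\mathcal F_{n-1}\oplus\{0\}\oplus\mathbb C$, which has dimension $n$. Modulo $Z_0$, the vector $\mathcal I_\lambda1$ equals $(0,1,0)$. For $k\ge1$, the vector $\mathcal I_\lambda x^k$ has $\alpha=0$ and leading term $-nck\,x^{k+n-2}$. Thus
$$Z=\mathcal I_\lambda\mathcal F_N\oplus Z_0,$$
and the determinant of this splitting does not depend on $\lambda$.

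Put $E(\lambda)=\det(\mathcal J_\lambda|_{Z_0})$, which does not depend on $N$. For fixed $\lambda$, formula (7) with $k=0,\dots,n-1$ gives a matrix that tends to an invertible Vandermonde matrix after its rows and columns are scaled. So $\mathcal J_\lambda$ is onto for large $N$. Since $\mathcal J_\lambda Z=\mathcal J_\lambda Z_0$, it follows that $E(\lambda)\ne0$.

Now compute the determinant of the map
$$Z\to\mathcal F_N\oplus\mathbb C^n,\qquad(f,\alpha,\beta)\mapsto\big(\widehat\Pi_Nf,\ \mathcal J_\lambda(f,\alpha,\beta)\big)$$
in two ways. It is block triangular for the splitting above. It is also block triangular for $Z=\mathcal F_N\oplus Z_1$, where $Z_1=\operatorname{span}(p_N,\dots,p_{N+n-3})\oplus\mathbb C^2$. Comparing the two gives
$$\det(\widehat{\mathcal A}_N-\lambda)\,E(\lambda)=c_N\det(\mathcal J_\lambda|_{Z_1}),\qquad c_N\ne0 .$$

**Step 3: expansion.** Expand $\det(\mathcal J_\lambda|_{Z_1})$ along its last two columns. Their minor in rows $j<l$ is $e^{-V(0)}\mathcal W_{jl}$, and it enters with the sign $(-1)^{j+l}$, up to a common sign. By (7), the complementary minor equals a factor independent of $j,l$ times
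$$\omega^{-j-l}B_jB_l\,\big(\operatorname{Van}(\omega^i:i\ne j,l)+o(1)\big),$$
where $\operatorname{Van}$ denotes the Vandermonde determinant. Since $\prod_{i\ne j}(\omega^j-\omega^i)=n\omega^{-j}$, this determinant is a non-zero constant times $(-1)^{j+l}\omega^{j+l}(\omega^l-\omega^j)$. The formula follows. ∎

The two largest of the $|B_j|$ thus select the directions in which the boundary conditions are imposed. Let $\bar x_N$ and $s_N^2$ be the mean and variance of the zeros of $p_N$, and put
$$\delta_N=\frac{\max_{j\ne0,n/2}|B_j|}{\min\{|B_0|,|B_{n/2}|\}},\qquad\Delta_N=\Big(1-\cos\frac{2\pi}n\Big)(s_N^2-v)-R\,|\bar x_N| .$$

**Theorem 6.2 (Criterion for consistency).** *For any sequence of data sets in $K$, the following hold.*

*(a) The spectra of $\widehat{\mathcal A}_N$ converge to the true spectrum if and only if $\delta_N\to0$. Each eigenvalue is then approximated with error $O(\delta_N)$.*

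*(b) If $\liminf\Delta_N>0$, then $\delta_N\le\exp(-\eta N^{1-2/n})$ for some $\eta>0$ and all large $N$. If $\limsup\Delta_N<0$, no subsequence of the spectra converges to the true spectrum.*

*(c) No subsequence converges to the spectrum of $\mathcal L$ on $K$ with absorbing or reflecting boundaries.*

*Proof.* Divide the sum in Theorem 6.1 by $\max_{j<l}|B_jB_l|$. Every subsequence has a further subsequence along which the result converges locally uniformly to
$$F=\sum_{j<l}c_{jl}\mathcal W_{jl},\qquad(c_{jl})\ne0 .$$
Regard $\{j,l\}$ as a chord of the regular $n$-gon, with antipode $\{j+n/2,l+n/2\}$. Suppose that a chord which is not a diameter and its antipode both have non-zero coefficients. The identity
$$|B_jB_{j+n/2}|\,|B_lB_{l+n/2}|=|B_jB_l|\,|B_{j+n/2}B_{l+n/2}|$$
then shows that two distinct diameters have non-zero coefficients. At least one of them differs from $\{0,n/2\}$.

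It follows that, for every $\kappa\in\mathbb C$, the combination $F-\kappa\mathcal W_{0,n/2}$ either has all its coefficients equal to zero or satisfies the hypothesis of Lemma B.2.

Taking $\kappa=0$ shows that $F$ has order $\vartheta=n/(2n-2)\in(\frac12,1)$. By Hurwitz's theorem, the spectra converge to the zeros of $F$ along the subsequence. These zeros have exponent of convergence $\vartheta$, whereas the eigenvalues of a regular Sturm–Liouville problem have exponent $\frac12$. This proves (c).

Suppose that $\delta_N\to0$. Up to a non-zero factor, the sum in Theorem 6.1 is then $(1+o(1))\mathcal W_{0,n/2}+O(\delta_N)$. This gives convergence, and also the rate, because the zeros of $\mathcal W_{0,n/2}$ are simple.

Suppose instead that $\delta_N$ stays away from zero along a subsequence. Then some $c_{jl}$ with $\{j,l\}\ne\{0,n/2\}$ is non-zero. If the zeros of $F$ formed the true spectrum, Hadamard's theorem would give $F=\kappa\mathcal W_{0,n/2}$, since both functions have order less than one. This contradicts Lemma B.2 and proves (a).

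For (b), put $\zeta=\omega^jR$. Near $y=1$, the left side of (6) equals
$$\frac{y^n}n-\log y+\frac{\bar x_N}{\zeta y}+\frac{(\bar x_N^2+s_N^2)y^{-2}-vy^{n-2}}{2\zeta^2}+O(R^{-3}).$$
Its critical value is
$$\frac1n+\frac{\bar x_N}{\zeta}+\frac{\tau}{2\zeta^2}+O(R^{-3}),\qquad\tau=s_N^2-v+\Big(1-\frac1n\Big)\bar x_N^2 .$$
By reflection, we may assume that $\bar x_N\ge0$. With $\theta_j=2\pi j/n$, we obtain
$$\frac{R^2}N\log\frac{|B_j|}{|B_{n/2}|}=(1+\cos\theta_j)\big(R\bar x_N-\tau(1-\cos\theta_j)\big)+O(R^{-1}). \tag{8}$$
For $j=0$, the main term is non-negative.

If $\Delta_N\ge\eta_0>0$, then $\tau\ge s_N^2-v>0$. The second factor in (8) is then at most $-\eta_0$ for all $j\ne0$, which gives the bound on $\delta_N$.

If $\Delta_N\le-\eta_0$, the second factor for $j=1$ is at least $\eta_0/2$ for large $N$. Indeed, it is at least $-\Delta_N-\bar x_N^2$, which suffices when $\bar x_N^2\le\eta_0/2$. Otherwise $R\bar x_N$ is large while $\tau$ is bounded. Hence $\delta_N\to\infty$, and the argument for (a) applies to every subsequence. ∎

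The criterion can be evaluated both for very small and for large samples. Recall that the origin is the mean of the roots of $V$.

**Corollary 6.3 (Dependence on the sample size).** *Let the points be independent samples from a density $\mu$ that is bounded above and below on $K=[x_0-r,x_0+r]$. Almost surely, the following hold.*

*(a) For $M=N$, the spectra converge to the true spectrum if $\mu$ has mean zero and variance greater than $v$. They fail to do so if the mean is non-zero or the variance is less than $v$.*

*(b) For $M\ge C_0N^2\log N$, they converge to the true spectrum if $x_0=0$ and $r^2/2>v$. They fail to do so if $x_0\ne0$ or $r^2/2<v$.*

*In particular, if $\mu$ has mean zero and variance greater than $v$, but $x_0\neq0$, then gEDMD is consistent with $N$ samples and inconsistent with $C_0N^2\log N$ samples or more.*

*Proof.* In (a), $\bar x_N$ and $s_N^2$ are the sample mean and variance. By Hoeffding's inequality and the Borel–Cantelli lemma, their errors are $O(\sqrt{\log N/N})=o(1/R)$. Now apply Theorem 6.2(b).

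In (b), Assumption 1 holds by Lemma A.1. Rescale $K$ to $[-1,1]$, and let $t_N=x^N-\frac N4x^{N-2}+\dots$ be the monic Chebyshev polynomial. Then $p_N=t_N-\widehat\Pi_Nt_N$, and $\|\widehat\Pi_Nt_N\|\le C2^{-N}$.

The normalised Legendre polynomial of degree $k$ has parity $(-1)^k$ and leading coefficient $O(2^k)$. The coefficients of $x^{N-1}$ and $x^{N-2}$ in $\widehat\Pi_Nt_N$ are therefore $O(1)$. So the zeros of $p_N$ have sum $O(1)$ and sum of squares $N/2+O(1)$.

Scaling back gives $\bar x_N=x_0+O(1/N)$ and $s_N^2=r^2/2+O(1/N)$. Theorem 6.2(b) applies again. ∎

## 7 A benchmark problem

The system with
$$b(x)=\begin{bmatrix}4x_1-4x_1^3\\-2x_2\end{bmatrix},\qquad\sigma(x)=\begin{bmatrix}0.7&x_1\\0&0.5\end{bmatrix},\qquad K=[-2,2]\times[-1,1]$$
is used in [2, Example 3.8] and [1, Section 7]. Its first coordinate is an ergodic diffusion with generator
$$\mathcal L_1=\tfrac12(0.49+x_1^2)\,\partial_1^2+(4x_1-4x_1^3)\,\partial_1 .$$
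The negative eigenvalue of $\mathcal L_1$ closest to zero describes the transitions between the two wells.

**Corollary 7.1 (Double-well benchmark).** *Let $\nu_N$ be the uniform measure on $K$. The polynomials in $x_1$ alone form an invariant subspace of $\widehat{\mathcal A}_N$. The corresponding eigenvalues converge to an infinite subset of*
$$\{0\}\cup\{\operatorname{Re}\lambda\ge4\}.$$
*The same limit is obtained by applying gEDMD to $\mathcal L_1$ with any data in $[-2,2]$ that satisfy Assumption 1.*

*Proof.* Since $\nu_N$ is a product measure, it projects functions of $x_1$ to polynomials in $x_1$. The restriction of $\widehat{\mathcal A}_N$ is therefore the gEDMD operator of $\mathcal L_1$. Theorem 4.1 applies with $d=1$ and $\Gamma=1$.

Let $u$ be a non-constant entire eigenfunction, and put $f(y)=\frac{\mathrm d}{\mathrm dy}u(iy)$. Differentiating the eigenvalue equation gives
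$$\tfrac12(0.49-y^2)f''-(5y+4y^3)f'=(4+12y^2-\lambda)f .$$
On $[-0.7,0.7]$, the leading coefficient is non-negative. It vanishes at the endpoints, where the drift points inwards. Evaluating at a maximum point $y_0$ of $|f|^2$, as in Corollary 4.2, gives $\operatorname{Re}\lambda\ge4+12y_0^2$. ∎

This statement is asymptotic in the degree, and it does not contradict the published experiments. For this system, [1] reports matrix errors at degree eight, and [2] computes eigenfunctions with radial basis functions. The corollary shows that raising the polynomial degree eventually removes the metastable eigenvalue from this invariant subspace, even with infinite data.

## 8 Conclusion

On a bounded window, polynomial gEDMD solves an eigenvalue problem whose boundary conditions are set by the complex singularities of the generator. When these singularities are the natural boundaries of the process, the limit is correct. For the multiplicative noises of Section 4, it is wrong in every dimension, and almost all eigenvalues are unstable. For scalar Langevin dynamics with a polynomial potential, a criterion on the data decides between the two outcomes. The wrong limits in Sections 4 and 5 are approached at least exponentially fast and have vanishing residuals, so neither diagnostic reveals them.

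Our results are asymptotic and assume exact evaluations of $\mathcal L$ on the dictionary. They do not cover additive noise in dimension two or more, general diffusion matrices in those dimensions, or ties between the second and third nearest finite singularities. Non-polynomial dictionaries also remain open. The estimator based on the Dirichlet form [2, Remark 3.7] is a different method, to which our results do not apply.

## A Stable sampling

**Lemma A.1.** *Let $\mu$ have a density that is bounded above and below on $K$. There is $C_0$ such that $M_N\ge C_0N^{2d}\log N$ independent samples from $\mu$ satisfy Assumption 1 almost surely.*

*Proof.* Let $\Psi$ be the vector of an $L^2(\mu)$-orthonormal basis of $\mathcal F_{2N}$. By (1), $|\Psi(x)|^2\le CN^{2d}$ on $K$. The matrix Chernoff bound [17, Theorem 1] shows that the empirical Gram matrix differs from the identity by more than $\frac12$ in norm with probability at most
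$$2\dim(\mathcal F_{2N})\exp(-cM_NN^{-2d}).$$
For large $C_0$, this is summable in $N$, and the Borel–Cantelli lemma applies. ∎

## B Recessive solutions and their Wronskians

We use the notation of Section 6, with $\vartheta=n/(2n-2)$.

**Lemma B.1.** *There are solutions $w_j$ of $\mathcal Lw=\lambda w$, entire in $(x,\lambda)$, such that $w_j\to1$ and $w_j'=O(|x|^{n-1})$ as $x\to\infty$ in $|\arg(\omega^{-j}x)|\le\pi/(4n)$, locally uniformly in $\lambda$.*

*For $j<l$, the function $\mathcal W_{jl}$ has order $\vartheta$. Its zeros, repeated according to multiplicity, satisfy*
$$\lambda_k\sim\omega^{-j-l}\,(k/d_{jl})^{1/\vartheta},\qquad d_{jl}=d_*\sin\frac{(2(l-j)-1)\pi}{2n-2},$$
*where $d_*>0$ depends only on $V$.*

*Proof.* The function $y=e^{-V/2}w$ solves
$$y''=\big(\tfrac14V'^2-\tfrac12V''+\lambda\big)y,$$
whose potential has degree $m=2n-2\ge6$. Sibuya's theorem ([18, Theorem 6.1], restated in [19, Theorem 3.2]) gives a solution that decays in the direction $\omega^j$ and has the following properties.

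- It is entire in $(x,\lambda)$, and its Cauchy data have order $\frac12+\frac1m=\vartheta$ in $\lambda$.
- In the stated sector, it is asymptotic to a function independent of $\lambda$, locally uniformly in $\lambda$.
- Its logarithmic derivative there is $O(|x|^{m/2})$.

For $\lambda=0$, this solution is a multiple of $e^{-V/2}$. Normalising it gives $w_j$.

Shin [19, Corollary 2.1] considers
$$-y''+\big((-1)^\ell(iz)^m-P(iz)\big)y=Ey,\qquad\deg P<m,\quad1\le\ell\le m-1,$$
with decay along $\arg z=-\frac\pi2\pm\frac{(\ell+1)\pi}{m+2}$. He proves that the eigenvalues, counted as zeros of the Wronskian, satisfy
$$E_k\sim\left(\frac{\pi k}{\mathrm B(\frac12,1+\frac1m)\,\sin(\ell\pi/m)}\right)^{2m/(m+2)},$$
where $\mathrm B$ is the beta function.

Substitute $x=i\kappa e^{i\pi(j+l)/n}z$ with $\kappa=(2/(nc))^{1/n}$. Our problem with decay in the directions $\omega^j$ and $\omega^l$ then takes this form, with $\ell=2(l-j)-1$ and $E=\kappa^2\omega^{j+l}\lambda$. This gives the asymptotics of the zeros, and hence the exact order. ∎

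**Lemma B.2.** *Let $F=\sum_{j<l}c_{jl}\mathcal W_{jl}$. Among the chords with non-zero coefficients, suppose that some longest one either is a diameter or has an antipode with coefficient zero. Then $F$ has order $\vartheta$. In particular, $F\not\equiv0$.*

*Proof.* We use the following classical fact [20, Lecture 12]. Let an entire function of order $\vartheta\in(0,1)$ have zeros $\lambda_k\sim e^{i\theta_0}(k/d_0)^{1/\vartheta}$. Then its indicator is
$$\frac{\pi d_0}{\sin\pi\vartheta}\cos\big(\vartheta(\theta-\theta_0-\pi)\big),\qquad\theta_0\le\theta\le\theta_0+2\pi .$$
The maximum of the indicator is proportional to $d_0$, and it is attained only on the ray opposite to the zeros.

By Lemma B.1, $d_{jl}$ increases strictly with the length of the chord. Two chords of equal length have the same ray of zeros only if their values of $j+l$ agree modulo $n$, that is, only if they are equal or antipodal.

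Take the chord given by the hypothesis, and consider the ray opposite to its zeros. On this ray, its Wronskian has a positive indicator, and every other term of $F$ has a strictly smaller one. Hence $F$ has the same positive indicator there, and its order is $\vartheta$. ∎
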